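# Limits of Two-Neighbor Localization in Dynamic Networks via Complex Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Xie and Li used complex constraints to keep a moving planar network localizable at every collision-free configuration with two neighbors per follower. This paper determines the cost of that guarantee up to logarithmic factors. We consider $n$ well-separated agents with bounded sensing range, a constant fraction of which are at distance $\Omega(\sqrt n)$ from the leaders. Firstly, if a two-neighbor graph has the guarantee or is a $\kappa$-layer graph, then at every such configuration the protocol has time constant $\Omega(n^2/\log^4 n)$ and first-order noise gain $\Omega(n/\log^4 n)$. This holds even when leaders surround the network. Secondly, a layered example matches both bounds up to the logarithms. Thirdly, a two-neighbor network without the guarantee attains $O(n)$ and $O(\log n)$ under bounded affine deformations, which is optimal for any bounded number of neighbors. Fourthly, under the same deformations, a third neighbor at $O(\sqrt n)$ followers gives the optimal orders together with the guarantee.

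## 1 Introduction

Large teams of vehicles often rely on a few leaders with known positions, while the followers infer their positions from short-range measurements. In such a team, unique solvability is only the first requirement. The estimates must also settle quickly and tolerate noise.

Complex Laplacians were developed for formation control and localization in [2, 3]. Fang, Xie and Li [1] applied them to dynamic networks. Each follower in [1] needs only two neighbors, which may be collinear with it, and $\kappa$-layer graphs are introduced to keep the network localizable however the agents move. No convergence rate or noise bound is given there.

Related work falls into three groups.

1. Graph conditions for angle-based localization [4, 5] decide uniqueness, mainly at generic configurations.
2. Error analyses cover other measurements. With relative positions in a common frame, the variance in planar grids grows logarithmically [6]. Perturbation bounds for sequential lateration appear in [7].
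3. In mechanics, holomorphic displacements are known to be soft modes of lattices that resist only shear [8, 9]. These modes rely on a free boundary and disappear when it is clamped.

The third group suggests that leaders along the whole boundary should make the complex Laplacian well conditioned. We show that this fails for every two-neighbor graph that is localizable at all collision-free configurations, because such a graph always contains a subsystem with a long free boundary. We know of no earlier bound of this kind. The contributions are the following.

1. A lower bound is proved for all such graphs and all two-neighbor $\kappa$-layer graphs. It holds at every short-range configuration with a follower far from the leaders (Theorem 5.1).
2. The bound is shown to be tight up to logarithms (Theorem 5.3).
3. A two-neighbor network with large cycles is constructed whose time constant and noise gain have optimal order (Theorem 6.1).
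4. Acyclic networks with at most three neighbors are shown to reach the same orders (Theorem 7.1).

Thus any two of the following can be had, but not all three: two neighbors, localizability at every collision-free configuration, and optimal performance. The table gives the orders for the wide deployments of Definition 2. The examples are evaluated at bounded affine images of their nominal shapes.

| Sensing graph | Time constant | Noise gain |
|---|---|---|
| Any, with boundedly many neighbors | $\Omega(n)$ | $\Omega(\log n)$ |
| Two neighbors, always localizable or $\kappa$-layer | $\Omega(n^2/\log^4n)$ | $\Omega(n/\log^4n)$ |
| Example: two neighbors, acyclic | $O(n^2)$ | $O(n)$ |
| Example: two neighbors, large cycles | $O(n)$ | $O(\log n)$ |
| Example: up to three neighbors, acyclic | $O(n)$ | $O(\log n)$ |

Section 2 states the problem, and Sections 3 and 4 prepare the analytic and combinatorial tools. Section 5 proves the lower bound. Sections 6 and 7 give the optimal networks, and Section 8 concludes.

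## 2 Notations and Problem Statement

### 2.1 Notations

The agent set $\mathcal V$ consists of leaders $\mathcal V_l=\{1,\dots,m\}$, $m\ge2$, and $n_f=n-m\ge1$ followers. A configuration $p\in\mathbb C^n$ is *collision-free* if its entries are distinct. All configurations below are collision-free. We write $\iota$ for the imaginary unit and $\|\cdot\|$ for the Euclidean or spectral norm.

The sensing graph $\mathcal G$ has an edge from each follower to each of its neighbors. A follower $i$ and two of its neighbors $j,k$ form a *triple* $T=(i;j,k)$, with edges $ij$ and $ik$. Its complex constraint is the linear form

$$\rho_T(u)=\frac{u_j-u_i}{p_j-p_i}-\frac{u_k-u_i}{p_k-p_i},\qquad u\in\mathbb C^n. \tag{1}$$

It annihilates $\mathbf 1$ and $p$. These are the weights of [1], up to a factor of modulus one that depends on the local frame and affects nothing below.

In a *two-neighbor* graph every follower has exactly two neighbors and owns one triple. In Section 7, a follower with three neighbors owns two triples.

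The forms (1) are the rows of $W_f$, and its follower columns form $W_{f\!f}$. Put $L_{f\!f}=W_{f\!f}^HW_{f\!f}$, and let $\sigma_1\le\dots\le\sigma_{n_f}$ be the singular values of $W_{f\!f}$. The network is *localizable* at $p$ if $\sigma_1>0$.

**Definition 1.** A graph is *dynamically localizable* if it is localizable at every collision-free configuration.

The coefficient of $u_i$ in (1) is $(p_j-p_k)/((p_j-p_i)(p_k-p_i))\neq0$. Hence an acyclic graph in which every follower owns a triple is dynamically localizable.

### 2.2 Problem Statement

We study the *time constant* and the *noise gain*

$$\tau=\sigma_1^{-2},\qquad J=\frac1{n_f}\operatorname{tr}L_{f\!f}^{-1}=\frac1{n_f}\sum_q\sigma_q^{-2}.$$

Both are infinite if the network is not localizable.

Under the protocol of [1], the estimation error obeys $\dot e_f=-L_{f\!f}(p(t))e_f$. If $\tau\le\bar\tau$ along a motion, then $\|e_f(t)\|\le e^{-t/\bar\tau}\|e_f(0)\|$. Along a rigid motion $L_{f\!f}$ is constant, and some initial error decays exactly as $e^{-t/\tau}$.

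To interpret $J$, multiply each measured relative position by $1+\epsilon_{ij}$, where the $\epsilon_{ij}$ are independent and centered with variance $\varsigma^2$. To first order, the least-squares solution of the constraints has error $-L_{f\!f}^{-1}W_{f\!f}^H\nu$, where $\nu_T=\epsilon_{ik}-\epsilon_{ij}$. Its mean square per follower is $2\varsigma^2J$ for two-neighbor graphs, and lies between $\varsigma^2J$ and $3\varsigma^2J$ for the graphs of Section 7.

**Definition 2.** A sequence of networks with $n\to\infty$ is a *wide deployment* if the following hold with constants independent of $n$.

1. Sensing distances and numbers of neighbors are bounded above.
2. Distances between agents are bounded below.
3. $\Omega(n)$ followers are at distance $\Omega(\sqrt n)$ from every leader.

A square grid whose boundary consists of leaders is an example. The problem is to find how small $\tau$ and $J$ can be in a wide deployment.

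**Remark 1.** A two-neighbor system is square. Every method that solves its constraints therefore has the same error, whatever weights it uses. The quantity $\tau$ refers to the protocol of [1], and bounded row gains improve it by at most a constant factor. Estimators that use further information, such as the measured scale or past measurements, are outside our scope.

## 3 Complex Constraint and Slowly Varying Errors

### 3.1 Lipschitz Errors

The following benchmark uses the test functions familiar from effective resistance, as in [6].

**Lemma 3.1 (Benchmark).** Every wide deployment has $\tau=\Omega(n)$ and $J=\Omega(\log n)$.

**Proof.** Let $u_i$ be the distance from $p_i$ to the nearest leader. Then $u$ vanishes on the leaders and $|\rho_T(u)|\le2$. So $\|W_fu\|^2=O(n)$, while $\|u\|^2=\Omega(n^2)$. This gives $\tau=\Omega(n)$.

Next, let follower $i$ be at distance $R=\Omega(\sqrt n)$ from the leaders, and put

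$$u_h=\max\Big\{0,\ \log\frac{R}{\max\{1,|p_h-p_i|\}}\Big\}.$$

A triple owned at distance $t$ from $p_i$ has $|\rho_T(u)|=O(1/(1+t))$, and its residual vanishes for $t>R+O(1)$. Since the agents are separated, $\|W_fu\|^2=O(\log R)$. The Cauchy–Schwarz inequality gives $[L_{f\!f}^{-1}]_{ii}\ge|u_i|^2/\|W_fu\|^2=\Omega(\log n)$. There are $\Omega(n)$ such followers. ∎

### 3.2 Holomorphic Errors

Holomorphic errors have much smaller residuals, as in [8, 9]. We need a localized version for arbitrary point sets. From now on,

$$s=\lceil2\log_2n\rceil\ge4 .$$

**Lemma 3.2 (Error Near a Hole).** Consider a two-neighbor network whose sensing distances are at most 1. Let $X\subseteq\mathcal V$, and let $z_0\in\mathbb C$ be at distance exactly $\ell$ from $\{p_i:i\in X\}$, where $2s\le\ell\le n$. Then some nonzero $u\in\mathbb C^X$, supported on agents with $|p_i-z_0|<4\ell$, satisfies

$$\sum_{T\subseteq X}|\rho_T(u)|^2\le25\,(s/\ell)^4\|u\|^2 .$$

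**Proof.** Take $z_0=0$, and define

$$f(z)=(\ell/z)^s,\qquad\chi(z)=\min\{1,\max\{0,4-|z|/\ell\}\},\qquad u_i=\chi(p_i)f(p_i).$$

An agent of $X$ nearest to $0$ has $|u_i|=1$, so $\|u\|\ge1$. A triple $T=(i;j,k)\subseteq X$ lies in the closed unit disk $B$ about $p_i$.

**Case (i): $|p_i|\le3\ell-1$.** On $B$ we have $\chi=1$ and $|z|\ge(1-1/\ell)|p_i|$. Since $s+2\le\ell-1$,

$$\max_B|f''|\le\frac{s(s+1)}{\ell^2}\Big(1-\frac1\ell\Big)^{-(s+2)}|u_i|\le\frac{e\,s(s+1)}{\ell^2}|u_i|\le\frac{4s^2}{\ell^2}|u_i|.$$

Each quotient in (1) differs from $f'(p_i)$ by at most $\frac12\max_B|f''|$. Thus $|\rho_T(u)|\le4s^2\ell^{-2}|u_i|$. Each follower owns one triple, so these triples contribute at most $16s^4\ell^{-4}\|u\|^2$.

**Case (ii): $|p_i|>3\ell-1$.** On $B$ we have $|z|\ge2\ell$, so $|f|\le n^{-2}$ and $|f'|\le sn^{-2}/(2\ell)$. The cutoff $\chi$ is $1/\ell$-Lipschitz, so $\chi f$ is $sn^{-2}/\ell$-Lipschitz on $B$. Thus $|\rho_T(u)|\le2sn^{-2}/\ell$. There are at most $n$ such triples, and they contribute at most $4s^2n^{-3}\ell^{-2}\le4s^2\ell^{-4}\|u\|^2$.

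Adding the two contributions proves the claim. ∎

The network itself need not have a hole. The next section finds a subsystem that does.

## 4 Structure of a Localizable Dynamic Network

**Assumption 1.** All sensing distances are at most 1, and some follower $o$ is at distance at least $R\ge20$ from every leader.

**Assumption 2.** The graph is a two-neighbor graph, it is localizable at $p$, and at least one of the following holds:

- **(a)** it is dynamically localizable;
- **(b)** each strongly connected component has Euclidean diameter at most $R/4$ at $p$.

In a localizable two-neighbor network, every follower has a directed path to a leader. Otherwise, the agents reachable from it would form a set $Y$ of followers whose $|Y|$ rows are supported on $Y$ and annihilate $\mathbf 1$, so these rows would be dependent. In particular, $R\le n$.

### 4.1 Layered Graphs

We need only one part of the definition of a $\kappa$-layer graph in [1]. If follower $i$ lies on a cycle, then there are two agents $k,g$ in layers below that of $i$ such that every agent on the cycle senses $k$ or $g$.

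**Lemma 4.1 (Components of a Layered Graph).** Under Assumption 1, a two-neighbor $\kappa$-layer graph satisfies (b).

**Proof.** In a strongly connected component with more than one agent, choose $i$ in the lowest layer and a cycle through $i$. The corresponding agents $k,g$ lie outside the component. The two neighbors of any agent on the cycle are then its successor and one of $k,g$, so the component equals the cycle.

Each of its agents is within distance 1 of $k$ or $g$. If both are sensed, two consecutive agents sense different ones, so $|p_k-p_g|\le3$. The diameter is therefore at most $5\le R/4$. ∎

**Remark 2.** Condition (b) is listed separately because a $\kappa$-layer graph with cycles need not satisfy (a). Take leaders $1,2$ and the triples $(3;4,1)$, $(4;5,2)$, $(5;6,1)$, $(6;3,2)$. At $p=(0,6,12,-6,2,4)$, all four forms annihilate $u=(0,0,12,-6,-2,-4)$. So the graph condition in [1, Theorem 4.2] needs a further hypothesis on cycles. We do not use that theorem.

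### 4.2 Blocks

**Definition 3.** A *block* is a set $X$ of agents together with a set $\mathcal T$ of triples contained in $X$.

- It is *free* if $|\mathcal T|=|X|-2$ and the edges of $\mathcal T$ connect $X$.
- It is *anchored* if $\mathcal V_l\subseteq X$, $|\mathcal T|=|X|-m$, and the edges of $\mathcal T$ connect every agent of $X$ to a leader.

Edge directions are ignored here.

For finite sets $\Gamma_1,\dots,\Gamma_d$ and nonempty $S\subseteq\{1,\dots,d\}$, write

$$\delta(S)=\Big|\bigcup_{h\in S}\Gamma_h\Big|-2-\sum_{h\in S}(|\Gamma_h|-2).$$

We use the following published theorem on irreducible hypertrees.

**Theorem 4.2 (Castravet and Tevelev [10, Definitions 1.2 and 1.4, Theorem 1.5]).** Suppose that each $\Gamma_h$ has at least three elements and that each element of their union lies in at least two of them. Suppose also that $\delta(\{1,\dots,d\})=0$ and that $\delta(S)>0$ for $1<|S|<d$. Then the elements can be placed at distinct points of the complex projective plane so that three or more of them are collinear exactly when they lie in a common $\Gamma_h$.

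The merging argument below is the reduction to irreducible hypertrees used in [10, 11], adapted to leaders.

**Lemma 4.3 (Block Alternative).** Under Assumptions 1 and 2, one of the following holds.

1. Some free block has diameter at least $R/3$.
2. There are anchored blocks with agent sets $\mathcal V_l=X_0\subseteq X_1\subseteq\dots\subseteq X_H=\mathcal V$ such that every agent of $X_{h+1}$ is within distance $R/3$ of $X_h$.

**Proof.** Suppose (b) holds. Add the strongly connected components of followers to $\mathcal V_l$ one at a time, in an order that keeps each $X_h$ closed under taking neighbors. With the triples of its followers, $X_h$ is anchored. Each new component senses an agent already present, so it lies within distance $R/4+1\le R/3$ of the previous set. This gives alternative 2.

Now suppose (a) holds. Start with the anchored block $(\mathcal V_l,\emptyset)$ and one free block for each triple. While two blocks share at least two agents, merge them by uniting their agents and their triples.

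*Merging preserves the block types.* The rows of $W_{f\!f}$ are independent, and the rows of $W_f$ annihilate $\mathbf 1$ and $p$. So a set $X$ with $|X|\ge2$ contains at most $|X|-2$ triples, and at most $|X\setminus\mathcal V_l|$ triples. Let the merged blocks share $t\ge2$ agents and have union $X$. Two free blocks give $|X|+t-4$ triples. A free block and the anchored block give $|X|+t-2-m$ triples. In both cases $t=2$, and the result is free or anchored, respectively.

*Merging ends with one block.* Suppose instead that it stops with agent sets $Y_1,\dots,Y_d$, where $d\ge2$. Give the anchored block the auxiliary triples $(i;1,2)$ for $3\le i\le m$. At every configuration the resulting $n-2$ rows are independent, because columns $3,\dots,n$ form a block triangular matrix with invertible diagonal blocks. Each $Y_h$ now carries $|Y_h|-2$ rows.

Compute $\delta$ for the sets $Y_h$. Independence gives $\delta(S)\ge0$ for all nonempty $S$, and $\delta(\{1,\dots,d\})=0$. For pairs, $\delta(\{g,h\})=2-|Y_g\cap Y_h|\ge1$. Choose a minimal $S$ with $|S|\ge2$ and $\delta(S)=0$. Then $|S|\ge3$.

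For $h\in S$, let $\Gamma_h$ consist of the agents of $Y_h$ that lie in some other $Y_g$ with $g\in S$. Then

$$0=\delta(S)=\delta(S\setminus\{h\})+2-|\Gamma_h|,$$

so $|\Gamma_h|\ge3$ by minimality. Replacing the $Y_h$ by the $\Gamma_h$ removes only agents that lie in a single set, so it leaves $\delta$ unchanged on subsets of $S$. Hence Theorem 4.2 applies to $(\Gamma_h)_{h\in S}$.

In suitable affine coordinates it gives points $(x_i,y_i)\in\mathbb C^2$ with distinct $x_i$, such that each $\Gamma_h$ lies on a line $y=a_h+b_hx$. The points are not all collinear, since no $\Gamma_h$ contains another. Extend $x$ to a collision-free configuration of all agents, and put $y_i=a_h+b_hx_i$ on $Y_h\setminus\Gamma_h$.

Let $Y=\bigcup_{h\in S}Y_h$. At the configuration $x$, the $|Y|-2$ rows carried by these blocks annihilate three independent vectors $\mathbf 1,x,y\in\mathbb C^Y$. These rows are therefore dependent, a contradiction.

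So the anchored block grows from $\mathcal V_l$ to $\mathcal V$, absorbing at each step a free block that meets it. If alternative 1 fails, all these free blocks have diameter below $R/3$, and alternative 2 holds. ∎

## 5 Lower Bound for Distributed Localization with Two Neighbors

### 5.1 Lower Bound

**Theorem 5.1 (Small Singular Values).** Under Assumptions 1 and 2, every integer $q$ with $1\le q\le R/(162s)$ satisfies

$$\sigma_q\le5\Big(\frac{81\,q\,s}{R}\Big)^2 .$$

No assumption is made on the spacing of the agents or on the number of leaders.

**Proof.** Put $\ell=R/(81q)$, so that $2s\le\ell\le n$, and put $\varepsilon=5(s/\ell)^2$.

*Step 1: a block with an exposed agent.* We find a block $(X,\mathcal T)$, an agent $a\in X$ and a unit complex number $\omega$ with two properties.

- **(P1)** For $0\le t\le R/3$, the point $p_a+t\omega$ is at distance exactly $t$ from $X$.
- **(P2)** Edges of $\mathcal T$ join $a$ to an agent at distance at least $R/3$ from $p_a$.

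In alternative 1 of Lemma 4.3, let $a,b$ realize the diameter of the free block, and let $\omega$ point from $p_b$ to $p_a$. The block is connected and lies in the disk of radius $|p_a-p_b|$ about $p_b$. This gives both properties.

In alternative 2, let $X$ be the first $X_h$ within distance $2R/3$ of $p_o$. Then $h\ge1$, and the distance from $X$ to $p_o$ exceeds $R/3$. Let $a$ be an agent of $X$ nearest to $p_o$, and let $\omega$ point from $p_a$ to $p_o$. The open disk of radius $|p_a-p_o|$ about $p_o$ misses $X$, which gives (P1). Every leader is at distance at least $R/3$ from $p_a$, which gives (P2).

*Step 2: errors with disjoint supports.* Let $\ell\le t\le R/3$. By (P1), the circle of radius $t$ about $p_a$ contains a point at distance $t$ from $X$. By (P2), it also contains a point within distance 1 of $X$. By continuity it contains a point at distance exactly $\ell$ from $X$.

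Choose such a point $z_h$ for each radius $t_h=(9h-8)\ell$, $1\le h\le q+2$. These radii are admissible because

$$t_h+4\ell<9(q+2)\ell\le R/3. \tag{2}$$

Lemma 3.2 gives a vector $u^{(h)}\in\mathbb C^X$ for each $z_h$. The centers are at least $9\ell$ apart, so the supports are at least $\ell>2$ apart, and no triple meets two of them. Hence every $u$ in the $(q+2)$-dimensional span of these vectors satisfies

$$\sum_{T\in\mathcal T}|\rho_T(u)|^2\le\varepsilon^2\|u\|^2 . \tag{3}$$

In the anchored case, (2) also shows that these vectors vanish on the leaders.

*Step 3: passing to the whole network.* Let $M$ be the submatrix of $W_f$ with rows $\mathcal T$. Its columns are $X$ in the free case and $X\setminus\mathcal V_l$ in the anchored case. By (3), $M^HM$ has at least $q+2$ eigenvalues not exceeding $\varepsilon^2$. Since $M$ is square or has two more columns than rows, $MM^H$ has at least $q$ such eigenvalues.

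So $\|M^Hy\|\le\varepsilon\|y\|$ on a $q$-dimensional space. Extend each such $y$ by zero to the other triples. The rows in $\mathcal T$ vanish outside $X$, so

$$\|W_{f\!f}^Hy\|\le\|M^Hy\|\le\varepsilon\|y\|.$$

Finally, $W_{f\!f}$ is square, so it has the same singular values as $W_{f\!f}^H$. Therefore $\sigma_q\le\varepsilon$. ∎

**Corollary 5.2 (Time Constant and Noise Gain).** Consider a localizable wide deployment on two-neighbor graphs that are dynamically localizable or $\kappa$-layer. Add any $r=o(\sqrt n/\log n)$ further constraints, with $r=0$ allowed. Then

$$\tau=\Omega\Big(\frac{n^2}{(r+1)^4\log^4n}\Big),\qquad J=\Omega\Big(\frac{n}{(r+1)^3\log^4n}\Big).$$

In particular, reaching $J=O(\log n)$ takes $\Omega(n^{1/3}/\log^{5/3}n)$ further constraints.

**Proof.** After rescaling by a constant, Assumptions 1 and 2 hold with $R=\Omega(\sqrt n)$. The added rows change $L_{f\!f}$ by a positive semidefinite matrix of rank at most $r$. So the new singular values satisfy $\sigma'_q\le\sigma_{q+r}$. Thus $\tau\ge\sigma_{r+1}^{-2}$ and $J\ge(r+1)\sigma_{2r+1}^{-2}/n$. Now apply Theorem 5.1. ∎

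### 5.2 Tightness

In all the examples, agents have nominal coordinates $(x,y)$. Fix $\Lambda\ge1$. An *admissible affine configuration* places the agent $(x,y)$ at

$$p_0+\alpha x+\beta y,\qquad\text{where }|\alpha|,|\beta|\le\Lambda\text{ and }|\operatorname{Im}(\bar\alpha\beta)|\ge1/\Lambda .$$

This allows translation, rotation, and bounded scaling and shear. At these configurations each example is a wide deployment with $n=\Theta(N^2)$. All constants below depend only on $\Lambda$.

**Theorem 5.3 (A Nearly Best Layered Network).** There are acyclic two-neighbor graphs with $\tau=O(n^2)$ and $J=O(n)$ at every admissible affine configuration.

**Proof.** Take the agents $\{0,\dots,N\}^2$, with leaders where $xy=0$. For $x,y\ge1$, add a follower $Z$ at $(x-\frac12,y-\frac12)$. Use the triples $(Z;(x-1,y),(x,y-1))$ and $((x,y);Z,(x-1,y-1))$. Indexing residuals by their owners, we have

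$$\tfrac{\beta-\alpha}2\rho_Z=u_{x-1,y}+u_{x,y-1}-2u_Z,\qquad(\alpha+\beta)\rho_{x,y}=u_{x,y}+u_{x-1,y-1}-2u_Z .$$

Subtracting expresses $u_{x,y}-u_{x-1,y}-u_{x,y-1}+u_{x-1,y-1}$ through two residuals with bounded coefficients. If $u$ vanishes on the leaders, summing over a rectangle recovers $u_{x,y}$, and the first identity then recovers $u_Z$. So all entries of $W_{f\!f}^{-1}$ are $O(1)$. Hence $\operatorname{tr}L_{f\!f}^{-1}=O(n^2)$, which gives both bounds. ∎

## 6 Optimal Localization with Two Neighbors

Two neighbors alone do not force the loss in Corollary 5.2. We use collinear triples to implement the central-difference Cauchy–Riemann operator of discrete function theory [12]. Its diagonalization below is the one used by Kasteleyn [13].

Let $N$ be even. The *main agents* are $\{0,\dots,N+1\}^2$, and those on the boundary are leaders. Put $v_1=(1,0)$ and $v_2=(0,1)$. For each main follower $O$ and for $h=1,2$, add followers $A_h=O+\frac14v_h$ and $B_h=O+\frac23v_h$. The triples are

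$$(A_h;\,O+v_h,\,O),\qquad(B_h;\,O-v_h,\,A_h),\qquad(O;\,B_1,\,B_2).$$

**Theorem 6.1 (Optimal Two-Neighbor Network).** At every admissible affine configuration, this network is localizable, with $\tau=O(n)$ and $J=O(\log n)$.

**Proof.** Let $u$ vanish on the leaders, and put $\gamma_1=\alpha$, $\gamma_2=\beta$. From (1),

$$\tfrac{3\gamma_h}4\rho_{A_h}=u_{O+v_h}+3u_O-4u_{A_h},\qquad\tfrac{5\gamma_h}3\rho_{B_h}=4u_{A_h}-u_{O-v_h}-3u_{B_h}. \tag{4}$$

Adding these and dividing by $2\gamma_h$ gives

$$\frac{u_{O+v_h}-u_{O-v_h}}{2\gamma_h}=\frac{u_{B_h}-u_O}{p_{B_h}-p_O}+\frac38\rho_{A_h}+\frac56\rho_{B_h}.$$

Let $u'$ be the restriction of $u$ to the main followers. Subtracting the cases $h=1$ and $h=2$ yields

$$(Ku')_O=\rho_O+\tfrac38(\rho_{A_1}-\rho_{A_2})+\tfrac56(\rho_{B_1}-\rho_{B_2}), \tag{5}$$

where $K=\alpha^{-1}D\otimes I-\beta^{-1}I\otimes D$. Here $D$ is the $N\times N$ matrix with $\frac12$ on the superdiagonal and $-\frac12$ on the subdiagonal.

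The matrix $D$ is skew-symmetric. Since $N$ is even, its eigenvalues are $\iota\lambda_b$, where

$$\lambda_b=\sin\frac{\pi b}{2(N+1)},\qquad b\text{ odd},\quad|b|\le N-1 .$$

These satisfy $|\lambda_b|\ge|b|/(N+1)$. So $K$ is normal, with eigenvalues $\iota(\lambda_b/\alpha-\lambda_{b'}/\beta)$. The numbers $1/\alpha$ and $1/\beta$ are linearly independent over $\mathbb R$, uniformly over admissible configurations. Hence these eigenvalues have modulus at least $c\sqrt{b^2+b'^2}/N$. It follows that

$$\|K^{-1}\|=O(N),\qquad\|K^{-1}\|_F^2\le CN^2\sum_{b,b'}\frac1{b^2+b'^2}=O(N^2\log N),$$

where $\|\cdot\|_F$ is the Frobenius norm.

Equation (5) determines $u'$ from the residuals, and (4) then determines the remaining entries. Thus $W_{f\!f}^{-1}=Q_1K^{-1}Q_2+Q_3$, where each $Q_i$ has boundedly many bounded entries in every row and column. So $\|Q_i\|=O(1)$. Therefore $\|W_{f\!f}^{-1}\|^2=O(N^2)$ and $\|W_{f\!f}^{-1}\|_F^2=O(N^2\log N)$. Since $n_f=5N^2$, the bounds follow. ∎

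**Remark 3.** By Lemma 3.1, both orders are optimal. By Theorem 5.1, for large $n$ every two-neighbor wide deployment with either order has a strongly connected component of diameter $\Omega(\sqrt n)$. Its graph is also singular at some collision-free configuration.

## 7 Optimal Localization with a Third Neighbor

Take the agents $\{0,\dots,N+1\}^2$, $N\ge2$, with leaders on the boundary. Call a follower *inner* if $x,y\le N-1$.

The other $2N-1$ followers have three neighbors. For $1\le x\le N$, the follower $(x,N)$ owns the triples

$$\big((x,N);(x,N+1),(x+1,N+1)\big),\qquad\big((x,N);(x,N+1),(x,N-1)\big).$$

For $1\le y<N$, the follower $(N,y)$ owns the corresponding triples with the coordinates exchanged. We complete the graph in two ways.

- In $\mathcal G_1$, an inner follower $(x,y)$ senses only $(x-1,y)$ and $(x,y-1)$.
- In $\mathcal G_2$, it also senses $(x-1,y-1)$, and it owns the two triples that pair this agent with each of the other two. These *inner triangles* triangulate $[0,N-1]^2$.

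Both graphs are acyclic, hence dynamically localizable.

Call a configuration of $\mathcal G_2$ *regular* if all distances within each triple lie in $[1/\Lambda,\Lambda]$, and each inner triangle keeps its nominal orientation and has area at least $1/\Lambda$. Regular configurations need not be affine.

**Theorem 7.1 (Optimal Dynamically Localizable Networks).** The bounds $\tau=O(n)$ and $J=O(\log n)$ hold

1. for $\mathcal G_1$ at every admissible affine configuration;
2. for $\mathcal G_2$ at every regular configuration.

**Proof.** Let $u$ vanish on the leaders, and put $E=\|W_fu\|^2$. All coefficients in (1) are bounded above and away from zero. The first triple of $(x,N)$ contains two leaders, so its residual bounds $u_{x,N}$. The second then bounds $u_{x,N-1}$. The same holds for the followers $(N,y)$, so

$$\sum_{\max(x,y)\ge N-1}|u_{x,y}|^2\le CE. \tag{6}$$

**(1)** Extend $u$ by zero to $\mathbb Z^2$, and define

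$$(Pu)_{x,y}=\frac{u_{x,y}-u_{x-1,y}}\alpha-\frac{u_{x,y}-u_{x,y-1}}\beta .$$

At an inner follower this is its residual. It vanishes when $x\le0$ or $y\le0$, and elsewhere it involves only entries covered by (6). Hence $\|Pu\|^2\le CE$.

The Fourier symbol of $P$ is

$$\hat P(\xi,\eta)=\frac{1-e^{-\iota\xi}}\alpha-\frac{1-e^{-\iota\eta}}\beta .$$

Its two terms trace circles through $0$ with centers $1/\alpha$ and $1/\beta$. The centers are not collinear with $0$, so the circles cross transversally at exactly two points. Thus $\hat P$ has two zeros on the torus, both nondegenerate. The set $\{|\hat P|\le t\}$ therefore has measure $O(t^2)$, uniformly over the compact set of admissible $(\alpha,\beta)$.

The first $q$ right singular vectors of $W_{f\!f}$ are orthonormal and satisfy $\|Pu\|\le t$ with $t=C\sigma_q$. Each has at least $3/4$ of its Fourier mass in $\{|\hat P|\le2t\}$. By Bessel's inequality, the squared moduli of their Fourier transforms sum to at most $N^2$ at every point. Hence $3q/4\le CN^2t^2$, that is, $\sigma_q^2\ge cq/N^2$. Taking $q=1$ bounds $\tau$, and summing over $q$ bounds $J$.

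**(2)** We use the area identity behind least squares conformal maps [14]. On each inner triangle $T$, write $u_i=c_T+a_Tp_i+b_T\bar p_i$. Then $|\rho_T(u)|=2|b_T|\sin\theta_T$, where $\theta_T$ is the angle at the owner. By regularity, $\sum_T|b_T|^2\le CE$.

The triangle with vertices $u_i$, $i\in T$, has signed area $\operatorname{area}(T)(|a_T|^2-|b_T|^2)$. When these areas are summed by the shoelace formula, the interior edges cancel:

$$\sum_T\operatorname{area}(T)\big(|a_T|^2-|b_T|^2\big)=\frac12\operatorname{Im}\sum_i\bar u_iu_{i^+}.$$

Here $i$ runs counterclockwise around the boundary of $[0,N-1]^2$, and $i^+$ is its successor. By (6), the right side is at most $CE$. Hence $\sum_T|a_T|^2\le CE$.

Together with (6), this gives $\sum|u_i-u_j|^2\le CE$, summed over all horizontal and vertical grid edges. So $L_{f\!f}$ dominates a constant multiple of the Dirichlet Laplacian of the $N\times N$ grid. The eigenvalues of that Laplacian are

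$$4\sin^2\frac{\pi g}{2N+2}+4\sin^2\frac{\pi h}{2N+2}\ge\frac{4(g^2+h^2)}{(N+1)^2},\qquad1\le g,h\le N .$$

Both bounds follow. ∎

**Remark 4.** Theorems 6.1 and 7.1 are uniform in the configuration. Along any motion within the stated class, at any speed, the protocol satisfies $\|e_f(t)\|\le e^{-ct/n}\|e_f(0)\|$.

## 8 Conclusion

In a wide deployment on two-neighbor graphs that are dynamically localizable or $\kappa$-layer, the best time constant is $n^2$ and the best noise gain is $n$, up to logarithmic factors. No other graph condition guaranteeing localizability at every collision-free configuration can improve these orders with two neighbors. Giving up that guarantee, or allowing a third neighbor, yields the optimal orders $n$ and $\log n$ on the classes of configurations above.

Three questions remain open. The first is whether the factor $\log^4n$ can be removed. The second is the number of added constraints needed for optimal noise gain, which lies between $n^{1/3-o(1)}$ and $O(n^{1/2})$. The third is whether a two-neighbor network can keep the optimal orders under all small non-affine deformations.
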